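# Well-Posed DDEQs: Collapse and Universality through the Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional Deep Equilibrium Models (DDEQs) output a probability measure that is left invariant by a permutation-equivariant layer acting on its particles. In this work, we ask whether such a model can be well posed and still output more than a single point. The answer depends on the topology of the latent space. If the layer is homotopic to the identity and the Euler characteristic is nonzero, which covers every continuous bounded layer on $\mathbb R^p$, then each locally unique and stable equilibrium is a Dirac mass. If the latent space is a closed connected manifold of Euler characteristic zero, then every continuous map from inputs to measures is realized by the unique equilibrium of some layer. For this layer, the Wasserstein gradient flow of the Gaussian MMD loss converges from every initial measure. With particles on the unit sphere of $\mathbb R^p$, well-posed DDEQs are therefore universal for even $p$, and output at most two points for odd $p$.

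## 1 INTRODUCTION

Deep Equilibrium Models (DEQs) (Bai et al., 2019) replace a stack of layers by a fixed point of one layer. To define a reliable function, this fixed point should be determined by the input, at least locally, and should survive small errors. For vector-valued states, any contraction meets both demands.

Geuter et al. (2025) introduced DDEQs, whose state is a probability measure $\mu$. The layer moves each particle by a map that may depend on $\mu$ and on the input. The forward pass follows a Wasserstein gradient flow of the maximum mean discrepancy (MMD) between $\mu$ and its image. The equilibrium is meant to be a spread-out object, such as a completed point cloud. Their analysis treats it as a function of the input and the weights, and leaves guarantees on fixed points open.

In this paper, we ask: *can a DDEQ be well posed and still output a distribution?* There is an elementary reason for doubt. Coinciding particles stay together, so for a bounded layer on $\mathbb R^p$, Brouwer's theorem gives an equilibrium in which all particles coincide. But this only rules out global uniqueness. One would expect the useful equilibrium to lie elsewhere and to be well posed in its own neighborhood.

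We show that this expectation fails on $\mathbb R^p$, by a formula relating the fixed point index on measures to fixed points up to permutation. The obstruction is the Euler characteristic of the latent space. On closed manifolds where it vanishes, we construct layers with any prescribed equilibrium and no other, whose inner loss is an increasing function of the Wasserstein distance to that equilibrium. We also give versions of both results for finite point clouds.

## 2 RELATED WORK

**Deep Equilibrium Models.** Uniqueness is usually obtained from monotonicity or contractivity (Winston and Kolter, 2020; El Ghaoui et al., 2021; Sato and Iiduka, 2026). These results concern vector-valued states. Our obstruction applies however well-posedness is enforced.

**Measure-to-Measure Networks.** Transformers approximate continuous maps of a particle and its context (Furuya et al., 2024). Furuya et al. (2025) and Lavenant and Savaré (2026) study which operators on measures are push-forwards by such maps. Explicit push-forward models cannot split atoms, so their universality requires restrictions on the inputs (Furuya et al., 2026). Our representation is implicit and exact, and allows atoms in both inputs and outputs.

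**Self-Consistent Dynamics.** DDEQ layers are self-consistent transfer operators, for which Galatolo (2022) gives existence results and, in classes of regular measures, uniqueness results. Closest to our negative result, Castorrini et al. (2026) exhibit interval systems with a unique atomless equilibrium and note that an atomic one coexists with it. We prove a local obstruction for all continuous layers with nonzero Lefschetz number. Closest to our positive result, Fathi and Herman (1977) construct minimal, uniquely ergodic diffeomorphisms on closed manifolds with a locally free circle action. This already gives some well-posed non-Dirac equilibria on odd-dimensional spheres. We treat every closed connected manifold of Euler characteristic zero, and prescribe the equilibrium as an arbitrary continuous function of the input.

**Fixed Point Theory.** Our notion of stability is the essential fixed point of Fort (1950), and Lemma B.1 adapts its classical link with the index (O'Neill, 1953). Forcing periodic points by Lefschetz numbers of iterates goes back to Fuller (1953). Our construction uses cross-sections as in Bowen and Walters (1972), and successive conjugations in the spirit of Anosov and Katok (1970).

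## 3 WELL-POSED DDEQs

**Notation.** The latent space $X\subset\mathbb R^p$ is a closed ball or a closed connected smooth submanifold, of dimension $d\ge1$ and Euler characteristic $\chi(X)$. The space $\mathcal P=\mathcal P(X)$ of probability measures carries the weak topology, and $W_1,W_2$ refer to the intrinsic distance of $X$. We identify $\mu$ with its mean embedding $\int k(\cdot,y)\,d\mu(y)$ in the Hilbert space $\mathcal H$ of the kernel $k(z,y)=e^{-|z-y|^2/2}$. Then $\mathcal P$ is compact and convex in $\mathcal H$, and $\|\mu-\nu\|=\mathrm{MMD}(\mu,\nu)\le\sqrt2$. An *$N$-point cloud* is a measure $e(Z)=\frac1N\sum_i\delta_{z_i}$ with $Z\in X^N$. Background is in Appendix A and proofs are in Appendix B.

### 3.1 Layers and Equilibria

A *layer* is a continuous map $\mathcal P\times X\to X$, written $(\mu,z)\mapsto T_\mu(z)$. It acts on measures by
$$F(\mu)=(T_\mu)_\#\mu .$$
An input $\rho$ from a metric space $\Lambda$ is a further variable in which the layer is jointly continuous. We omit it when it is fixed. On point clouds, such layers are equivariant in the latent particles and invariant in the input particles, which is the EI property of Geuter et al. (2025).

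An *equilibrium* is a fixed point of $F$. One always exists, by Schauder's theorem. Since $\mathcal P$ is convex, the maps $T_\mu$ are mutually homotopic, so the Lefschetz numbers $L_n=L(T_\mu^n)$ do not depend on $\mu$. We call the layer *residual* if $T_\mu$ is homotopic to the identity, in which case $L_n=\chi(X)$. On a ball, every layer is residual and $L_n=1$.

**Definition 1 (Well-Posedness).** An equilibrium $\mu^*$ is *isolated* if some neighborhood contains no other equilibrium. It is *stable* if, for every neighborhood $U$ of $\mu^*$, every continuous $F':\mathcal P\to\mathcal P$ that is uniformly close enough to $F$ has a fixed point in $U$. It is *well posed* if it is isolated and stable.

The perturbation $F'$ need not come from a layer. For example, it may redraw a small fraction of the particles. A globally unique equilibrium is well posed, by Schauder's theorem and compactness.

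**Theorem 2.** *The following are equivalent.*

*(a) $\chi(X)=0$.*

*(b) Some residual layer has a well-posed equilibrium that is not a Dirac mass.*

*(c) For every $\Lambda$ and every continuous $\Phi:\Lambda\to\mathcal P$, there is a layer whose only equilibrium on input $\rho$ is $\Phi(\rho)$.*

### 3.2 Collapse

For $\sigma\in\mathfrak S_N$, define maps $S_\mu,F_\sigma:X^N\to X^N$ by
$$(S_\mu Z)_{\sigma(i)}=T_\mu(z_i),\qquad F_\sigma(Z)=S_{e(Z)}Z .$$
The fixed points of $F_\sigma$ are the equilibrium clouds whose particles the layer permutes by $\sigma$. Their signed count is determined by the fixed point index on measures.

**Theorem 3 (Index Formula).** *Let $U\subset\mathcal P$ be open, with no equilibrium on its boundary. If $\sigma$ has cycles of lengths $n_1,\dots,n_\ell$, then*
$$\operatorname{ind}\big(F_\sigma,e^{-1}(U)\big)=L_{n_1}\cdots L_{n_\ell}\,\operatorname{ind}(F,U).\tag{1}$$

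For $N=1$ and $L_1\neq0$, this says that every region of nonzero index contains a Dirac equilibrium.

Collapse also follows from a test that stays within the class of layers. Add one particle $x$ of weight $\varepsilon$ to the context:
$$T^{\varepsilon,x}_\mu=T_{(1-\varepsilon)\mu+\varepsilon\delta_x}.$$
Call $\mu^*$ *continuable* if, for some $\varepsilon_0>0$, these layers have equilibria $\mu_{\varepsilon,x}$ that depend continuously on $(\varepsilon,x)\in[0,\varepsilon_0]\times X$, satisfy $\mu_{0,x}=\mu^*$, and are push-forwards of $\mu^*$ by Borel maps. The last requirement says that the equilibrium responds by moving its particles. It is automatic if $\mu^*$ has no atoms.

**Theorem 4 (Collapse).** *Let $\mu^*$ be an isolated equilibrium.*

*(i) If $\mu^*$ is stable and $L_n\ne0$, then $\mu^*$ is uniform on a periodic orbit of $T_{\mu^*}$ whose period divides $n$. In particular, it is a Dirac mass if $L_1\ne0$.*

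*(ii) If $\mu^*$ is continuable and $L_1\ne0$, then it is a Dirac mass.*

A cloud can still be isolated among clouds of the same size. The next result shows how non-uniqueness appears when the same layer is run with more particles. Its main hypothesis is the invertibility used in implicit differentiation.

**Proposition 5.** *Assume that $L_1\ne0$ and that $(\varepsilon,x,Z,z)\mapsto T^{\varepsilon,x}_{e(Z)}(z)$ is $C^1$. Let $Z^*$ be a fixed point of $F_\sigma$ with $N\ge2$ distinct particles, none on $\partial X$, such that $I-DF_\sigma(Z^*)$ is invertible. For every neighborhood $U$ of $e(Z^*)$ there is $c>0$ such that, for every $M$, the set $U$ contains at least $\lfloor cM\rfloor$ distinct equilibria that are $M$-point clouds.*

Linear growth is sharp. The layer $T(z)=-\tanh(2z)$ on $[-1,1]$ has one fixed point and one nondegenerate two-cycle, and exactly $\lfloor M/2\rfloor+1$ equilibria with $M$ particles.

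### 3.3 Universality

**Theorem 6.** *Let $\chi(X)=0$. There are smooth vector fields $u_{\mu,\nu}$ on $X$, depending continuously on $(\mu,\nu)\in\mathcal P^2$ in the $C^\infty$ topology, whose time-one flows $T_{\mu,\nu}$ satisfy*
$$\mathrm{MMD}\big(\mu,(T_{\mu,\nu})_\#\mu\big)=\omega\big(W_2(\mu,\nu)\big)\qquad\text{for all }\mu,\nu\in\mathcal P.\tag{2}$$
*Here $\omega$ is continuous, $\omega(0)=0$, and $\omega$ is smooth with $\omega'>0$ on $(0,\infty)$.*

The construction starts from the centered witness function
$$\psi_{\mu,\nu}(z)=\tfrac12\|\delta_z-\nu\|^2-\tfrac12\|\delta_z-\mu\|^2 .\tag{3}$$
Particles with $\psi_{\mu,\nu}>0$ move along a nowhere vanishing vector field and slow to a halt as $\psi_{\mu,\nu}$ approaches zero. We choose the field so that all its orbits enter $\{\psi_{\mu,\nu}<0\}$. A moving particle then never returns, which prevents $\mu$ from being invariant unless $\mu=\nu$.

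**Corollary 7.** *Let $\chi(X)=0$ and let $\Phi:\Lambda\to\mathcal P$ be continuous. The residual layer $T_{\mu,\Phi(\rho)}$, with inner loss $\mathcal G_\rho(\mu)=\frac12\mathrm{MMD}^2(\mu,F(\mu,\rho))$, has the following properties.*

*(i) Its only equilibrium is $\Phi(\rho)$.*

*(ii) A Wasserstein gradient flow of $\mathcal G_\rho$ exists from every initial measure. Every such flow converges to $\Phi(\rho)$, uniformly in $\rho$ and in the initial measure.*

*(iii) The minimizers of $\mathcal G_\rho$ among $N$-point clouds are exactly the $N$-point clouds closest to $\Phi(\rho)$ in $W_2$.*

Plain iteration cannot replace the gradient flow, on any latent space. Suppose that $F^n(\mu)\to\mu^*$ for all $\mu$ near $\mu^*$. The $N$-point clouds form a compact $F$-invariant set, so $\mu^*$ is both an $N$-point and an $(N+1)$-point cloud for large $N$. Hence it is a Dirac mass.

### 3.4 Architecture

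The network of Geuter et al. (2025) is defined on $\mathbb R^p$ and ends with a layer normalization, so it maps a large ball into itself. Writing sums over its $N$ particles as $N\int\cdot\,d\mu$ makes it a layer with $L_1=1$, and Theorem 4 applies. In their completion pipeline, the frozen particles count as part of the input, and the theorem concerns the free ones.

Now keep the particles on the sphere $X=S^{p-1}$, $p\ge2$. Let the inputs be measures on a compact set $K\subset\mathbb R^m$, and consider networks
$$T_{\mu,\rho}(z)=\frac{y}{|y|},\qquad y=z+g\Big(z,\int\phi\,d\mu,\int\phi'\,d\rho\Big)\ne0,\tag{4}$$
where $g,\phi,\phi'$ are feedforward ReLU networks. Let $\mathrm D\ge0$ be any continuous discrepancy on $\mathcal P^2$ that vanishes exactly on the diagonal, such as the energy distance used by Geuter et al.

**Corollary 8.** *(i) If $p$ is odd, every layer on $S^{p-1}$ has an equilibrium $\frac12(\delta_a+\delta_b)$, possibly with $a=b$. All its well-posed equilibria have this form.*

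*(ii) If $p$ is even, then for every continuous $\Phi:\mathcal P(K)\to\mathcal P$ and $\varepsilon>0$ there are a network (4) and an integer $N_0$ with the following property. For every $\rho$, each equilibrium, and each minimizer of $\mathrm D(\mu,F(\mu,\rho))$ among $N$-point clouds with $N\ge N_0$, is within $W_2$-distance $\varepsilon$ of $\Phi(\rho)$.*

## 4 EXAMPLES

### 4.1 An Explicit Layer on the Torus

Let $X=\mathbb R^d/2\pi\mathbb Z^d$, embedded in $\mathbb R^{2d}$ as a product of unit circles. Fix a unit vector $\alpha$ with $|n\cdot\alpha|\ge c_0|n|^{-\kappa}$ for all $n\in\mathbb Z^d\setminus\{0\}$, where $c_0>0$ and $\kappa\ge0$. Here one gated residual step gives uniqueness, with a polynomial error bound.

**Proposition 9.** *The layer $T_{\mu,\nu}(z)=z+\frac12\max(\psi_{\mu,\nu}(z),0)\,\alpha$ is Lipschitz in $(\mu,\nu,z)$, and its only equilibrium is $\nu$. With $C=C(d,c_0,\kappa)$,*
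$$\mathrm{MMD}(\mu,\nu)^{\,d+\kappa+3}\le C\,W_1\big(\mu,(T_{\mu,\nu})_\#\mu\big).$$

### 4.2 Persistence without Collapse

The hypotheses of Theorem 4 cannot be weakened to the mere existence of nearby equilibria for nearby layers.

**Proposition 10.** *There is a layer $T$ on $[-2,2]$ for which $\mu^*=\frac13(\delta_{-1}+\delta_0+\delta_1)$ is an isolated equilibrium with the following property. For every neighborhood $U$ of $\mu^*$, every layer uniformly close enough to $T$ has an equilibrium in $U$.*

By Theorem 4, this equilibrium is neither stable nor continuable. It persists because the homotopy group $\pi_4(S^2)$ is nontrivial.

## 5 CONCLUSION

We characterized the latent spaces, among balls and closed connected manifolds, on which a residual DDEQ can be well posed without collapsing. They are those of Euler characteristic zero, and on them well-posed DDEQs represent every continuous measure-valued map.

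The positive results concern representation and the forward pass. They do not show that training finds these layers or that the implicit backward pass is well conditioned. Identity (2) uses the Gaussian kernel, and we have no rate for $\omega$. Descent with finitely many particles can also stop at local minima of the quantization problem in Corollary 7(iii). A natural next step is to extend the polynomial bound of Proposition 9 to odd-dimensional spheres.

# Supplementary Materials

## A BACKGROUND

### A.1 Fixed Point Index

Compact manifolds, compact convex subsets of $\mathcal H$, and their finite products are compact absolute neighborhood retracts. Let $Y$ be such a space, $g:Y\to Y$ continuous, and $U\subset Y$ open with no fixed point on $\partial U$. The integer $\operatorname{ind}(g,U)$ has the following properties (Granas and Dugundji, 2003).

- **(I1)** If it is nonzero, then $g$ has a fixed point in $U$. It does not change when $U$ is shrunk without losing fixed points. Moreover, $\operatorname{ind}(g,Y)=L(g):=\sum_q(-1)^q\operatorname{tr}(g_*|H_q(Y;\mathbb Q))$.
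- **(I2)** It is constant along homotopies with no fixed point on $\partial U$.
- **(I3)** $\operatorname{ind}(g\times g',U\times U')=\operatorname{ind}(g,U)\operatorname{ind}(g',U')$.
- **(I4)** If $g=a\circ b$ factors through another such space, then $\operatorname{ind}(g,U)=\operatorname{ind}(b\circ a,a^{-1}(U))$.
- **(I5)** If $Y$ is a finite-dimensional convex body and $g(Y)\subset\operatorname{int}Y$, it is the Brouwer degree of $\mathrm{Id}-g$ on $U\cap\operatorname{int}Y$.

### A.2 Differential Topology

A closed connected manifold with $\chi=0$ has a smooth nowhere vanishing vector field (Hopf, 1927). We also use two results from Milnor (1965). By Hopf's degree theorem, a map of degree zero from the boundary of a convex body in $\mathbb R^n$, $n\ge2$, to $\mathbb R^n\setminus\{0\}$ extends over the body without zeros. By the homogeneity lemma, any point of a connected manifold without boundary can be carried to any other by a compactly supported smooth isotopy.

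### A.3 Wasserstein Gradient Flows

The space $(\mathcal P,W_2)$ is geodesic. A gradient flow of $\mathcal G$ means a curve of maximal slope (Ambrosio et al., 2008). This is a locally absolutely continuous curve along which $\mathcal G$ is nonincreasing and
$$\tfrac{d}{dt}\mathcal G(\mu_t)\le-\tfrac12|\dot\mu_t|^2-\tfrac12|\partial\mathcal G|^2(\mu_t)\quad\text{for a.e. }t.\tag{5}$$
Here $|\dot\mu_t|$ is the metric speed, and $|\partial\mathcal G|(\mu)=\limsup_{\mu'\to\mu}(\mathcal G(\mu)-\mathcal G(\mu'))_+/W_2(\mu,\mu')$.

## B PROOFS

### B.1 Index Formula

*Proof of Theorem 3.* On $\mathcal P\times X^N$, consider the homotopy
$$H_t(\mu,Z)=\big((1-t)F(\mu)+t\,e(Z),\ S_\mu Z\big),\qquad 0\le t\le1 .$$
At a fixed point, $T_\mu$ permutes the particles of $Z$, so it preserves $e(Z)$. Hence
$$\mu-e(Z)=(1-t)\,(T_\mu)_\#\big(\mu-e(Z)\big).$$
Push-forward does not increase total variation. For $t>0$ this forces $\mu=e(Z)$, and so $F(\mu)=\mu$. For $t=0$ we have $F(\mu)=\mu$ directly. Thus no fixed point lies on $\partial U\times X^N$, and $H_0$ and $H_1$ have the same index on $U\times X^N$.

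To compute the index of $H_1$, deform it through the maps
$$(\mu,Z)\mapsto\big(e(Z),\ S_{(1-s)\mu+s\,e(Z)}Z\big).$$
All their fixed points have $\mu=e(Z)$, so the fixed point set does not depend on $s$. The final map is $a\circ b$, where $b(\mu,Z)=Z$ and $a(Z)=(e(Z),F_\sigma(Z))$. By (I2) and (I4), the index is $\operatorname{ind}(F_\sigma,e^{-1}(U))$.

For $H_0$, fix $\mu_0\in\mathcal P$ and deform through $(F(\mu),S_{(1-s)\mu+s\mu_0}Z)$. The first coordinate excludes fixed points on $\partial U\times X^N$. By (I1)–(I3), the index is $\operatorname{ind}(F,U)\,L(S_{\mu_0})$.

Finally, put $g=T_{\mu_0}$. The map $S_{\mu_0}$ is a product, over the cycles of $\sigma$, of maps
$$(z_1,\dots,z_n)\mapsto(gz_n,gz_1,\dots,gz_{n-1}).$$
In the Künneth decomposition of $H_*(X^n)$, only the summands $H_q(X)^{\otimes n}$ contribute to the trace of such a map. Each contributes $\operatorname{tr}(g_*^n|H_q)$ to the Lefschetz number, with sign $(-1)^{qn}(-1)^{q^2(n-1)}=(-1)^q$. So this map has Lefschetz number $L_n$, which proves (1). ∎

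### B.2 Collapse

Let $B_s$ and $\bar B_s$ be the open and closed MMD balls of radius $s$ about $\mu^*$ in $\mathcal P$.

**Lemma B.1.** *If $\mu^*$ is stable and is the only equilibrium in $\bar B_R$, then $\operatorname{ind}(F,B_R)\ne0$.*

*Proof.* Suppose that the index vanishes, and let $\varepsilon>0$. Choose $0<r<\min(\varepsilon,R)$ with $F(\bar B_r)\subset B_\varepsilon$. Choose $0<\eta<\varepsilon$ with $\|F(\mu)-\mu\|>\eta$ on $\bar B_R\setminus B_r$.

A partition of unity approximates $F$ by a map into a polytope $\Delta\subset\mathcal P$, which we may take to contain $\mu^*$ and to have dimension at least two. Shrinking its values slightly toward the center gives a continuous $G:\mathcal P\to\operatorname{int}\Delta$ with $\sup\|G-F\|<\eta$. Here and below, interiors and boundaries of subsets of $\Delta$ are taken in its affine hull.

The map $G$ has no fixed point in $\bar B_R\setminus B_r$, and $\operatorname{ind}(G,B_r)=0$ by (I1) and (I2). By (I4) and (I5), $\mathrm{Id}-G$ has degree zero on the convex body $C=\Delta\cap\bar B_r$. So the restriction of $G-\mathrm{Id}$ to $\partial C$ extends to a nowhere vanishing field $w$ on $C$, parallel to $\Delta$.

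The open convex set $A=\operatorname{int}\Delta\cap B_{2\varepsilon}$ contains $\operatorname{int}C$ and $G(\bar B_r)$. We want $\mu+\lambda w(\mu)\in A$ on $C$. The set where $\mu+w(\mu)\in A$ is an open neighborhood of $\partial C$ in $C$, and there every $\lambda\in(0,1]$ works. On its compact complement, a small constant works. Hence there is a continuous choice $\lambda:C\to(0,1]$ that equals $1$ on $\partial C$.

Set $F'=\mathrm{Id}+\lambda w$ on $C$ and $F'=G$ outside $B_r$. These definitions agree on the overlap. By Tietze's theorem, extend $F'$ over the rest of $\bar B_r$ with values in the finite-dimensional compact convex set $\bar A$. Then $\sup\|F'-F\|\le3\varepsilon$. Any fixed point of $F'$ lies in $\Delta$, and there is none in $C$ or in $\bar B_R\setminus B_r$. So $F'$ has no fixed point in $B_R$, contradicting stability. ∎

*Proof of Theorem 4.* (i) Apply Lemma B.1, and then (1) with $U=B_R$ and an $n$-cycle $\sigma$. We obtain a fixed point $Z$ of $F_\sigma$ with $e(Z)\in B_R$. Since $e(Z)$ is an equilibrium, it equals $\mu^*$.

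(ii) Put $\nu_{\varepsilon,x}=(1-\varepsilon)\mu_{\varepsilon,x}+\varepsilon\delta_x$. The map $x\mapsto T_{\nu_{\varepsilon,x}}(x)$ is homotopic to $T_{\mu^*}$. Since $L_1\ne0$, it has a fixed point $x_\varepsilon$. Let
$$\nu_\varepsilon=(1-\varepsilon)\mu_{\varepsilon,x_\varepsilon}+\varepsilon\delta_{x_\varepsilon}.\tag{6}$$
Both summands are invariant under $T_{\nu_\varepsilon}$, so $\nu_\varepsilon$ is an equilibrium of the *original* layer. By uniform continuity, $\nu_\varepsilon\to\mu^*$ as $\varepsilon\to0$.

Isolation now gives $\nu_\varepsilon=\mu^*$ for all small $\varepsilon>0$. Write $\mu_{\varepsilon,x_\varepsilon}=h_\#\mu^*$ and iterate (6):
$$\mu^*=\sum_{j\ge0}\varepsilon(1-\varepsilon)^j\,\delta_{h^j(x_\varepsilon)} .$$
Let $n\in\{1,2,\dots,\infty\}$ be the first return time of $x_\varepsilon$ to itself under $h$. Then
$$\mu^*(\{x_\varepsilon\})=\Big(\sum_{0\le j<n}(1-\varepsilon)^j\Big)^{-1}.$$
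For each $n\ge2$, the right side is strictly increasing in $\varepsilon$. The atom masses of $\mu^*$ form a countable set, so $n\ge2$ is possible for only countably many $\varepsilon$. For any other small $\varepsilon$ we have $n=1$, and $\mu^*=\delta_{x_\varepsilon}$. ∎

*Proof of Proposition 5.* Choose disjoint neighborhoods $A_i$ of the particles $z_i^*$. By the implicit function theorem and compactness of $X$, the layers $T^{\varepsilon,x}$ have equilibria $e(Z_{\varepsilon,x})$ for $\varepsilon\le\varepsilon_0<1$. They are continuous in $(\varepsilon,x)$, satisfy $Z_{0,x}=Z^*$, and have one particle in each $A_i$.

The derivation of (6) did not use isolation. It gives equilibria $\nu_\varepsilon$ of $T$, which lie in $U$ if $\varepsilon_0$ is small. For an integer $j\in[(1-\varepsilon_0)M/N,\,M/N]$, take $\varepsilon=1-jN/M$. Then $\nu_\varepsilon$ is an $M$-point cloud. The point $x_\varepsilon$ lies in at most one $A_i$, so $\min_i\nu_\varepsilon(A_i)=j/M$. Different values of $j$ therefore give different equilibria, and there are at least $\lfloor\varepsilon_0M/N\rfloor$ of them. ∎

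### B.3 Vector Fields with Almost Dense Orbits

**Lemma B.2.** *Let $\chi(X)=0$. There are nowhere vanishing smooth vector fields $V_r$, continuous in $r>0$ for the $C^\infty$ topology, such that every forward orbit of $V_r$ meets $\{y\in X:|y-z|<r/2\}$ for every $z\in X$.*

*Proof.* If $d=1$, then $X$ is a circle and any nowhere vanishing field works. Let $d\ge2$. A *section* of a field is a finite union of pairwise disjoint, smoothly embedded closed $(d-1)$-discs, transverse to the field, that meets every forward orbit.

*Step 1: a first section.* Take a nowhere vanishing field $Y_0$ with flow $\varphi_t$. By compactness, finitely many transverse discs together meet every forward orbit. We make them disjoint one at a time. Let $\Sigma$ be the disjoint family obtained so far, and let $E$ be the next disc.

Enlarge $E$ to an open transverse disc $E'$, and choose $a>0$ such that $(t,x)\mapsto\varphi_t(x)$ is injective on $[0,a]\times E'$. For $x\in E$, transversality shows that $\varphi_{[0,a]}(x)$ meets $\Sigma$ finitely often. So there are a closed disc $E_x\subset E'$ around $x$ and an open interval $I_x\subset(0,a)$ with $\varphi_t(E_x)\cap\Sigma=\emptyset$ for $t\in I_x$.

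Cover $E$ by finitely many $E_x$, choose distinct times $t_x\in I_x$, and replace $E$ by the discs $\varphi_{t_x}(E_x)$. They are disjoint from each other and from $\Sigma$, and every orbit through $E$ later meets one of them. The process ends with a section $\Sigma_0$.

*Step 2: placing sections everywhere.* Let $A_1,A_2,\dots$ be a base of nonempty open subsets of $X$. Suppose that $Y_n$ has pairwise disjoint sections $\Sigma_0,\dots,\Sigma_n$, with $\Sigma_j\subset A_j$ for $j\ge1$. Flowing $\Sigma_0$ along $Y_n$ for a short positive time gives another section $\Sigma'$, disjoint from all of them.

We move the discs of $\Sigma'$ into $A_{n+1}$ one at a time. The complement of all the other discs, old and new, is open and dense. It is also connected, because $d\ge2$ and a path can go around each disc inside a small flow box. In this complement, the homogeneity lemma gives an isotopy carrying a neighborhood of the center of our disc into $A_{n+1}$. Before applying it, we shrink the disc into that neighborhood by an isotopy supported in its flow box.

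Altogether we get an isotopy $h_t$, $0\le t\le1$, with $h_0=\mathrm{Id}$, that fixes $\Sigma_0,\dots,\Sigma_n$ and satisfies $h_1(\Sigma')\subset A_{n+1}$. Set
$$Y_{n+t}=(h_t)_*Y_n,\qquad \Sigma_{n+1}=h_1(\Sigma').$$
Since $h_t$ conjugates the flows, the old sections remain sections for every $t$, and $\Sigma_{n+1}$ is a section of $Y_{n+1}$. This defines a continuous path $(Y_s)_{s\ge0}$ such that every forward orbit of $Y_s$ meets $A_j$ whenever $j\le s$.

*Step 3: reparametrization.* Let $n(r)$ be the least integer such that each ball in the statement contains one of $A_1,\dots,A_{n(r)}$. It is finite by compactness, and nonincreasing in $r$. The function $s(r)=\frac2r\int_{r/2}^r n(t)\,dt$ is continuous and at least $n(r)$. Take $V_r=Y_{s(r)}$. ∎

### B.4 Universality

For $q=(\mu,\nu)$ with $r=\|\mu-\nu\|>0$, write $\psi=\psi_{\mu,\nu}$. Expanding (3) gives $\psi(z)=\langle\mu-\nu,\ \delta_z-\frac12(\mu+\nu)\rangle$. Since $\|\delta_z-\delta_y\|\le|z-y|$,
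$$\int\psi\,d\mu=\frac{r^2}2,\qquad\int\psi\,d\nu=-\frac{r^2}2,\qquad|\psi(z)-\psi(y)|\le r|z-y|.\tag{7}$$
In particular, $\psi<0$ on the open ball of radius $r/2$ about any minimizer $z_0$ of $\psi$.

Let $\gamma(s)=e^{-1/s}$ for $s>0$ and $\gamma(s)=0$ otherwise, and define
$$v_q=\gamma(\psi)\,V_r .$$
This field is smooth, and depends continuously on $q$ in the $C^\infty$ topology where $\mu\ne\nu$. Let $\varphi^q_t$ be its flow.

**Lemma B.3.** *If $\mu\ne\nu$, then $(\varphi^q_t)_\#\mu\ne\mu$ for every $t>0$.*

*Proof.* Points with $\psi\le0$ do not move. Suppose that $\psi(z)>0$, and let $z(s)$ be the $V_r$-orbit of $z$. By Lemma B.2, there is a first time $s^*>0$ with $\psi(z(s^*))=0$. The $v_q$-orbit of $z$ is $z(s(t))$, where $\dot s=\gamma(\psi(z(s)))$ and $s(0)=0$. Thus $s(t)$ increases to $s^*$.

It follows that $\psi_+\circ\varphi^q_{nt}\to0$ pointwise as $n\to\infty$. If $\mu$ were invariant under $\varphi_t^q$, dominated convergence would give $\int\psi_+\,d\mu=0$, contradicting (7). ∎

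*Proof of Theorem 6.* Put $a_q(t)=(\varphi^q_t)_\#\mu-\mu\in\mathcal H$. The map $z\mapsto\delta_z$ is smooth into $\mathcal H$, so $a_q(t)$ and its time derivative $\dot a_q(t)$ are jointly continuous in $(q,t)$.

We claim that $\dot a_q(0)\ne0$. Up to sign, $\dot a_q(0)$ is the convolution of a Gaussian with the compactly supported distribution $\operatorname{div}(v_q\mu)$ on $\mathbb R^p$. If it vanished, taking Fourier transforms would give $\operatorname{div}(v_q\mu)=0$. For every smooth $f$ on $X$ we would then have
$$\frac d{dt}\int f\circ\varphi^q_t\,d\mu=\int v_q\cdot\nabla(f\circ\varphi^q_t)\,d\mu=0,$$
contradicting Lemma B.3.

Let $R$ be the diameter of $X$. For $n\ge0$, the set $Q_n=\{q:W_2(q)\ge2^{-n-1}R\}$ is compact. So there is $t_n>0$ such that, for $q\in Q_n$ and $0\le t\le t_n$,
$$\|\dot a_q(t)-\dot a_q(0)\|\le\tfrac13\|\dot a_q(0)\|,\qquad t_n\|v_q\|_{C^n}\le2^{-n}.$$
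The first bound gives
$$\frac d{dt}\|a_q(t)\|^2=2\int_0^t\langle\dot a_q(s),\dot a_q(t)\rangle\,ds\ge\tfrac49\,t\,\|\dot a_q(0)\|^2 .$$
Hence $\|a_q(t)\|$ is strictly increasing on $[0,t_n]$, and $c_n=\min_{q\in Q_n}\|a_q(t_n)\|$ is positive.

Choose $\omega$ as in the statement, so small that $\omega(2^{1-n}R)<c_n$ for all $n$. Let $t(q)$ be the least positive solution of
$$\|a_q(t)\|=\omega(W_2(q)).$$
The open sets $O_n=\{2^{-n-1}R<W_2<2^{1-n}R\}$ cover $\{\mu\ne\nu\}$. On $O_n$, this equation has exactly one solution in $[0,t_n]$. So $t(q)$ exists, and it is continuous by uniqueness and compactness.

Set $u_q=t(q)v_q$ off the diagonal and $u_q=0$ on it. Since $\|u_q\|_{C^n}\le2^{-n}$ on $O_n$, this family is also continuous at the diagonal. Its time-one flow satisfies (2) by construction. ∎

*Proof of Corollary 7.* By (2), $\mathcal G_\rho=\Psi(W_2(\cdot,\Phi(\rho)))$ with $\Psi=\omega^2/2$. This proves (i) and (iii).

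The space is geodesic, so the slope of $\mathcal G_\rho$ at distance $w>0$ from $\Phi(\rho)$ is $\Psi'(w)$. For a gradient flow, let $w(t)=W_2(\mu_t,\Phi(\rho))$. Since $|\dot w|\le|\dot\mu_t|$, inequality (5) gives $(\dot w+\Psi'(w))^2\le0$ while $w>0$. Thus $\dot w=-\Psi'(w)$ there, and $w(t)\le\varepsilon$ once $t\ge\int_\varepsilon^R ds/\Psi'(s)$. Conversely, a geodesic toward $\Phi(\rho)$, traversed at speed $\Psi'(w)$ and stopped if it arrives, satisfies (5). ∎

*Proof of Theorem 2.* Corollary 7 gives (a)⇒(c), and Theorem 4(i) gives (b)⇒(a).

For (c)⇒(b), take the constant target $\nu=\sum_{j\ge1}2^{-j}\delta_{x_j}$, where the $x_j$ are distinct and dense. The resulting layer has $\nu$ as its only equilibrium, which is therefore well posed. Any map preserving $\nu$ fixes $x_1$, the only point of mass at least $1/2$, and sends no other $x_j$ there. By induction it fixes every $x_j$. Continuity gives $T_\nu=\mathrm{Id}$, so the layer is residual. ∎

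### B.5 Networks and Examples

*Proof of Corollary 8.* (i) On an even-dimensional sphere, $L_2=1+(\deg T_\mu)^2\ne0$. Apply (1) to a two-cycle with $U=\mathcal P$, which has index one. The second claim is Theorem 4(i).

(ii) We have $\chi(S^{p-1})=0$. Let $\mathcal D(\mu,\rho)$ be the $\mathrm D$-loss of the layer in Corollary 7. It is continuous and vanishes exactly when $\mu=\Phi(\rho)$. By compactness, there is $\eta>0$ with $\mathcal D\ge3\eta$ wherever $W_2(\mu,\Phi(\rho))\ge\varepsilon$. The $N$-point clouds become uniformly dense in $\mathcal P$. So for large $N$ and every $\rho$, one of them has $\mathcal D<\eta$.

By Stone–Weierstrass, polynomials in $z$ and in finitely many moments of $\mu$ and $\rho$ are dense in $C(X\times\mathcal P\times\mathcal P(K))$. Approximate $T_{\mu,\Phi(\rho)}(z)-z$ by such polynomials. Then approximate the polynomials, and the monomials defining the moments, by ReLU networks. This gives networks (4) converging uniformly to the layer.

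Choose one whose loss differs from $\mathcal D$ by less than $\eta$. Its equilibria and its $N$-point minimizers have loss below $2\eta$. Hence they satisfy $\mathcal D<3\eta$. ∎

*Proof of Proposition 9.* The Lipschitz property follows from (3), and $T_{\nu,\nu}=\mathrm{Id}$. It remains to prove the inequality for $r=\|\mu-\nu\|>0$.

Fix a smooth function $b_0$ supported in $\{|z|<1/2\}\subset\mathbb R^d$, with integral $(2\pi)^d$. The function $b(z)=r^{-d}b_0((z-z_0)/r)$ on the torus has mean one. By (7), it is supported in $\{\psi<0\}$. Solving $\alpha\cdot\nabla f=1-b$ by Fourier series gives
$$\|\nabla f\|_\infty\le C\sum_{n\ne0}|n|^{1+\kappa}\,|\hat b_0(rn)|\le C'r^{-d-\kappa-1}.$$

If $\psi(z)>0$, then $\psi\ge(1-r/2)\psi(z)>0$ along the step from $z$ to $T_{\mu,\nu}(z)$, so $b$ vanishes there. Therefore $f(T_{\mu,\nu}(z))-f(z)=\frac12\psi_+(z)$ for every $z$. Integrating against $\mu$ and using (7),
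$$\frac{r^2}4\le\|\nabla f\|_\infty\,W_1\big(\mu,(T_{\mu,\nu})_\#\mu\big).\qquad∎$$

*Proof of Proposition 10.* Let $a^*=(-1,0,1)$. Parametrize the measures $\mu_y=\sum_{i=1}^3w_i\delta_{a_i}$ near $\mu^*$ by
$$y=\big(a-a^*,\ w_1-\tfrac13,\ w_2-\tfrac13\big)\in\mathbb R^5,\qquad|y|\le\tfrac1{10}.$$
Since $\pi_4(S^2)=\mathbb Z/2$, there is a continuous $\zeta:S^4\to S^2$ that is not null-homotopic. Put $h(y)=|y|\,\zeta(y/|y|)$, with $h(0)=0$, and $A(\mu_y)=a+h(y)$. Extend $A$ continuously to $\mathcal P$ with values in $a^*+[-\frac14,\frac14]^3$, and define
$$T_\mu(z)=z-\frac1{100}\prod_{i=1}^3\big(z-A_i(\mu)\big).$$

This is an increasing self-map of $[-2,2]$. All its orbits converge, so its invariant measures are supported on its fixed points $A_i(\mu)$. An equilibrium near $\mu^*$ is therefore some $\mu_y$ with $a=A(\mu_y)$. This holds exactly when $y=0$, so $\mu^*$ is an isolated equilibrium.

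For a layer $T'$, consider the map $y\mapsto(T'_{\mu_y}(a_i)-a_i)_{i=1}^3$. For $T'=T$, its components are $\lambda_i(y)h_i(y)$, with continuous nowhere vanishing $\lambda_i$. Its restriction to any small sphere $|y|=\delta$ is thus not null-homotopic in $\mathbb R^3\setminus\{0\}$. For fixed $\delta$, this remains true when $T'$ is uniformly close to $T$. The map then has a zero with $|y|<\delta$, and the corresponding $\mu_y$ is an equilibrium of $T'$. ∎
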